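# Online Posted Prices in Every Dimension: Regret Below $n^{3/4}$, and Not by Much

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly posts $d$ prices and sees only the outcome. We study markets in which each outcome is decided by comparing the prices with hidden thresholds, and pays a known Lipschitz function of the prices. For every fixed $d$ and worst-case valuations, we give a mechanism with regret $\tilde O(n^{3/4-c_d})$ over $n$ rounds, where $c_d\ge 1/(8e\,d!)$. The benchmark is the best fixed offer on a price grid of polynomial size. The grid restriction can be dropped for sequential posted prices, and for trades with nonnegative payoff that require everyone's consent. For $d\ge3$, the best general bounds known to us were $\tilde O(n^{(d+1)/(d+2)})$ in the worst case and $\tilde O(n^{3/4})$ for i.i.d. valuations. We also show that the improvement over $3/4$ must be exponentially small in $d$, even for i.i.d. valuations. In particular, the optimal exponent for sequential posted prices with $d$ bidders falls short of $3/4$ by an amount between $2^{-O(d\log d)}$ and $2^{-\Omega(d)}$.

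## 1 Introduction

Blum, Kumar, Rudra and Wu [5] showed that a seller of a digital good can learn to earn almost as much as the best fixed price, with no statistical assumptions on the buyers. They also showed that the seller can do so without collecting bids: it is enough to post a price and see whether it is accepted. Kleinberg and Leighton [12] determined the cost of this weaker feedback. Over $n$ rounds the regret is $\tilde\Theta(n^{2/3})$, compared with $\tilde O(\sqrt n)$ when bids are seen.

We ask what this cost becomes when an offer consists of $d$ prices. On a grid of polynomial size, a seller who sees the valuations still has regret $\tilde O(\sqrt n)$. For posted prices, the method of [5] treats each price vector as a separate arm of a bandit, and gives an exponent that tends to $1$ as $d$ grows.

Our setting is a *threshold market*. An *offer* $p$ consists of a format, taken from a finite set, and prices $p_1,\dots,p_d\in[0,1]$. Each format has $m$ *events*. An event happens when every price lies on a prescribed side of a threshold, which may be infinite. The seller knows the sides, while the thresholds are determined by the hidden valuation $v$ of the current round. Event $i$ has a known payoff $g_i(p)\in[-1,1]$, which is $1$-Lipschitz in the prices under the maximum norm. The seller sees which events of the chosen format happen and earns the sum $r(p,v)$ of their payoffs. Here are three examples.

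* **Sequential posted prices** [10]. In each round, $d$ bidders compete for one item. The seller chooses an order, which is the format, and a price for each bidder. The first bidder whose value is at least her price buys.
* **One-event markets** [7,8]. There is one format and one event. For instance, $d$ agents are each quoted a price, and trade takes place only if all accept.
* **Several digital goods with ranked buyers** [1,13]. Each buyer has a ranking of $d$ goods and a reservation price for each, and buys the best-ranked good that she can afford.

The valuations $v_1,\dots,v_n$ are arbitrary and fixed in advance, and the seller knows $n$. Let $\mathcal F=\sup_p\sum_t r(p,v_t)$, and let $\mathcal F_N$ be the same benchmark with prices restricted to multiples of $1/N$. The *regret* of a mechanism $A$ is the benchmark minus its expected revenue $R_A$. We regard $d$, $m$ and the number of formats as constants. The notation $\tilde O$, $\tilde\Omega$ hides logarithmic factors whose powers may depend on these constants.

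The closest earlier work concerns one-event markets with i.i.d. valuations. Castiglioni, Lunghi and Marchesi [7] obtained regret $\tilde O(n^{3/4})$ for every fixed $d$, by first learning the whole demand function. In [8] they asked whether $n^{3/4}$ can be beaten, and obtained $\tilde O(n^{7/10})$ for $d=2$. Bilateral trade, which has $d=2$, is studied further in [6,9]. Bacchiocchi et al. [3] give rates for multilateral trade that depend on the support of the distribution. For sequential posted prices with mutually independent bidders, Singla and Wang [14] obtain $\tilde O(n^{2/3})$. For $d\ge3$ and worst-case valuations, we know of nothing better than the bound $\tilde O(n^{(d+1)/(d+2)})$ given by **Exp3** [2] on a grid. We claim no improvement for $d\le2$.

In Section 2 we give a mechanism whose regret against $\mathcal F_N$ is

$$\tilde O\big(n^{\frac34-\frac1{8a_d-4}}\,\log (2N)\big),\qquad a_d=\lfloor e\,d!\rfloor ,$$

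in every threshold market. With $N=n$, the bound also holds against $\mathcal F$ for sequential posted prices, and for one-event markets whose payoff is nonnegative somewhere. For the latter markets this answers the question of [8] in every dimension, and without the i.i.d. assumption.

In Section 3 we prove, for $d\ge3$, a lower bound of

$$\tilde\Omega\big(n^{\frac34-\frac1{8b_d-4}}\big),\qquad b_d=2^{\lceil d/2\rceil}.$$

It holds for sequential posted prices and for suitable one-event markets. The valuations are i.i.d. across rounds but correlated within a round. Three bidders already force regret $\tilde\Omega(n^{5/7})$. Together, the two bounds show that the optimal exponent for these problems never reaches $3/4$, but approaches it exponentially fast.

Our mechanism feeds optimistic revenue estimates to the exponential weights algorithm [11]. The estimates use Bentley's multidimensional divide-and-conquer [4]; a similar decomposition into boxes underlies [7]. Used directly, such a decomposition requires experiments at prices that may earn nothing, which leads to the exponent $3/4$. The new step is an expansion of the revenue in which every experiment is close to an offer that the seller would make anyway. The lower bound starts from the single-price perturbation of [12] and hides it repeatedly, using Smolyak's sparse-grid projection [15].

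## 2 The upper bound: experimenting near the current prices

Let $X$ be the set of offers whose prices are multiples of $1/N$. Fix an integer $K\ge2$ and put

$$a_0=1,\qquad a_u=1+u\,a_{u-1},\qquad H_u=K^{a_u},\qquad \epsilon=H_d^{-1/2}.$$

Then $a_u=\lfloor e\,u!\rfloor$ for $u\ge1$, and $a_{u+1}\ge2a_u$. It follows that

$$H_{u-1}^{\,u}=H_u/K\quad(u\ge1),\qquad\qquad H_u^{\,d-u}\le1/\epsilon\quad(u<d).\tag{1}$$

Let $w$ be a positive probability distribution on $X$. For each power $H$ of $K$, we divide the possible values of $p_j$ into *$H$-intervals*. For $l=1,\dots,H$, mark the least value $\tau$ with $w\{p:p_j\le\tau\}\ge l/H$. Each marked value is an interval by itself. The runs of unmarked values are cut further at the multiples of $1/H$.

This gives $O(H)$ intervals. Each is either a single value, or has both length and $w$-mass at most $1/H$. The partitions are nested as $H$ grows. Two offers lie in the same *$H$-cell* if they have the same format and the same $H$-interval in every coordinate. Moving within a cell is cheap on average.

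**Lemma 1** *For every valuation $v$,*
$$\sum_p w(p)\max_q|r(q,v)-r(p,v)|=O(1/H),$$
*where $q$ ranges over the $H$-cell of $p$.*

**Proof.** Each payoff varies by at most $1/H$ on a cell. An event is constant on a cell unless one of its thresholds splits one of the cell's intervals. There are $O(1)$ thresholds, and each splits at most one interval. A split interval is not a single value, so its mass is at most $1/H$. $\square$

The next lemma is Bentley's recursion [4], stopped at a fixed depth. A *box* is a product of intervals of the form $(a,b]$. A *comparison* between an offer $p$ and a vector $y$ is a condition $x(p)<y_j$ or $x(p)\ge y_j$, where $x$ is a given real function.

**Lemma 2** *Given a set $E$ of offers, a box $B$, a family of $c$ comparisons and an integer $L\ge0$, let $\Lambda=\binom{L+c}{c}$. There is a list of at most $2^L\Lambda$ pairs $(E',B')$, with $E'\subseteq E$ and $B'\subseteq B$ a box, each labelled settled or open, such that:*

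1. *The sets $E'\times B'$ are disjoint. They cover every $(p,y)\in E\times B$ that satisfies all the comparisons, and the settled ones contain only such points.*
2. *Every open pair has $w(E')\le2^{-L}w(E)$.*
3. *Each $p$, and each $y$, belongs to at most $\Lambda$ pairs.*
4. *In each coordinate, the endpoints of $B'$ are endpoints of $B$, or values $x(p)$ with $p\in E$ from comparisons on that coordinate.*

**Proof.** If $E$ or $B$ is empty, output nothing. If $c=0$, output $(E,B)$ as settled. Otherwise, if $L=0$, output it as open. In the remaining case, take one comparison and let $\tau$ be a $w$-weighted median of its function $x$ on $E$. Split $E\times B$ into the four blocks

$$\{x\le\tau<y_j\},\qquad\{y_j\le\tau\le x\},\qquad\{x<\tau,\ y_j\le\tau\},\qquad\{x>\tau,\ y_j>\tau\}.$$

The comparison is false throughout one of the first two blocks, which we discard. It is true throughout the other, where we recurse with parameters $(c-1,L)$. In each of the last two blocks the offers have mass at most $w(E)/2$, and we recurse with $(c,L-1)$.

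Properties 1, 2 and 4 follow by induction. A given $p$, or a given $y$, enters at most one of the last two blocks. Pascal's identity now gives property 3 and the bound on the length of the list. $\square$

We can now describe one round of the mechanism.

**Lemma 3** *There is a number $V=\tilde O(1/(K\epsilon^2))$ with the following property. For every positive distribution $w$ on $X$, the seller can post a random offer and compute from the feedback a function $\hat r:X\to\mathbb R$ such that, for every valuation $v$:*

1. *$\mathbb E\,\hat r(p)\ge r(p,v)$ for all $p$;*
2. *the expected revenue is at least $\sum_pw(p)\,\mathbb E\,\hat r(p)-\tilde O(\epsilon)$;*
3. *$\sum_pw(p)\,\mathbb E\,\hat r(p)^2\le V$, and $|\hat r(p)|\le V/\epsilon$ always.*

**Proof.** Fix an event $i$. After reflecting coordinates within each format, the event takes the form $y\le p$ on $X$, for a hidden vector $y\in\mathbb R^d$. The vector $y$ depends on the format, which we suppress. No choice made below depends on $y$.

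*Step 1: an exact expansion.* Split the coordinates into a set $J$ and its complement $U$, and let $u=|U|$. A *$J$-term* is a function

$$T(p)=\beta(p)\prod_{j\in J}\mathbf 1[x'_j(p)<y_j\le x_j(p)]\prod_{j\in U}\mathbf 1[y_j\le x_j(p)],$$

where $|\beta(p)|\le1$, and where $x_j(p)$ and $x'_j(p)$ lie in the $H_u$-interval of $p_j$. The revenue $g_i(p)\mathbf 1[y\le p]$ from our event is an $\emptyset$-term.

For each $J$, group the offers into *columns*, according to their format and their $H_u$-intervals in the coordinates of $J$. Divide each column into *classes*, according to the $H_{u-1}$-intervals in the coordinates of $U$. When $u=0$, a column is a single class. There are $O(H_u^{d-u})$ columns, and by (1) each contains $O(H_u/K)$ classes. For every class $Q$, independently draw a *representative* $\rho(Q)$ from $w$ conditioned on $Q$.

Given a $J$-term $T$, obtain its *anchored* version $\bar T$ by replacing $x_j(p)$ with $\rho_j$ for every $j\in U$, where $\rho$ is the representative of the class of $p$. With all indices ranging over $U$,

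$$\prod_j\mathbf 1[y_j\le x_j]-\prod_j\mathbf 1[y_j\le\rho_j]=\sum_j\big(\mathbf 1[y_j\le x_j]-\mathbf 1[y_j\le\rho_j]\big)\prod_{l<j}\mathbf 1[y_l\le\rho_l]\prod_{l>j}\mathbf 1[y_l\le x_l].$$

Up to sign, the bracket is the indicator that $y_j$ lies in the half-open interval between $x_j$ and $\rho_j$. All the values involved lie in the $H_{u-1}$-intervals of $p$. Hence $T-\bar T$ is a sum of $(J\cup\{j\})$-terms, one for each $j\in U$. If $U$ is empty, then $T=\bar T$.

Apply this repeatedly, for every event. The result is an identity

$$r(p,v)=\sum_T\bar T(p).\tag{2}$$

The terms are indexed by an event and a sequence of distinct coordinates. There are $ma_d$ of them, and the index set does not depend on the representatives.

*Step 2: approximating an anchored term.* Fix a term with $J\ne\emptyset$, and a column $E$ with intervals $I_j$ for $j\in J$. On $E$, the term vanishes unless $(y_j)_{j\in J}$ lies in the box

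$$B_E=\prod_{j\in J}(\min I_j,\max I_j].$$

Apply Lemma 2 to $E$, $B_E$ and the $2|J|$ comparisons on the coordinates of $J$. Take the least $L\ge0$ with $2^{-L}w(E)\le\epsilon$. Then $\Lambda=\tilde O(1)$, and the list has $\tilde O(1+w(E)/\epsilon)$ pairs.

In $\bar T(p)$, replace the product over $J$ by $\sum\mathbf 1[p\in E']\,\mathbf 1[(y_j)_{j\in J}\in B']$. Sum over all pairs if $\beta(p)\ge0$, and over the settled pairs if $\beta(p)<0$. Call the result $\tilde T(p)$. For $J=\emptyset$, let $\tilde T=\bar T$.

Only open pairs cause errors. Within one format the boxes $B_E$ are disjoint, so errors occur in at most one column of each format. Therefore

$$\tilde T\ge\bar T,\qquad\sum_pw(p)\big(\tilde T(p)-\bar T(p)\big)=\tilde O(\epsilon).\tag{3}$$

Expand the indicator of each $B'$ by inclusion-exclusion over its corners. For $p$ in a class $Q\subseteq E$, this gives

$$\tilde T(p)=\sum_{q\in\mathcal P_Q}\alpha(p,q)\,\mathbf 1[y\le q].\tag{4}$$

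Here $\mathcal P_Q$ is a list of offers, possibly with repetitions, which we call *probes*. A probe takes its coordinates in $J$ from a corner, and its format and other coordinates from $\rho(Q)$. By property 4 of Lemma 2, *every probe lies in the $H_u$-cell of $\rho(Q)$*. For $J=\emptyset$, the only probe is $\rho(Q)$. If a list is empty, add $\rho(Q)$ with coefficient zero.

We have $|\alpha(p,q)|\le1$, and for each $p$ only $\tilde O(1)$ coefficients are nonzero. By (1), the total number $Z_T=\sum_Q|\mathcal P_Q|$ of probes satisfies

$$Z_T=\tilde O\Big(\frac{H_u}{K\epsilon}\Big)\quad(u<d),\qquad\qquad Z_T=O\Big(\frac{H_d}{K}\Big)\quad(u=d).\tag{5}$$

Call $Q$ *small* for $T$ if $w(Q)<\epsilon|\mathcal P_Q|/Z_T$. On small classes, redefine $\tilde T(p)=1$. These classes have total mass at most $\epsilon$, so (3) still holds.

*Step 3: the experiment.* Put $\gamma_T=\min\{1,\epsilon H_u\}/(ma_d)$. By (1) and (5),

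$$Z_T/\gamma_T=\tilde O\big(1/(K\epsilon^2)\big).\tag{6}$$

Select at most one term, choosing $T$ with probability $\gamma_T$. If no term is selected, post an offer drawn from $w$. If $T$ is selected, choose one of its classes $Q$ with probability $w(Q)$, and post a uniformly random probe $q\in\mathcal P_Q$. The feedback includes the bit $\mathbf 1[y\le q]$ for the event of $T$.

Let $h(p)$ be the number of terms for which the class of $p$ is small, and set

$$\hat r(p)=h(p)+\frac{|\mathcal P_Q|}{\gamma_T\,w(Q)}\,\mathbf 1[p\in Q]\,\alpha(p,q)\,\mathbf 1[y\le q].$$

The second summand is omitted if no term was selected or if $Q$ is small.

Given the representatives, (4) shows that $\mathbb E\,\hat r(p)=\sum_T\tilde T(p)$. With (2) and (3), this proves property 1, and also

$$\sum_pw(p)\,\mathbb E\,\hat r(p)\le\sum_pw(p)\,r(p,v)+\tilde O(\epsilon).$$

Given only the index of the selected term, $\rho(Q)$ has distribution $w$, and the posted offer lies in its $H_u$-cell. By Lemma 1, the expected revenue falls short of $\sum_pw(p)r(p,v)$ by at most $\sum_T\gamma_T\,O(1/H_u)=O(\epsilon)$. This proves property 2.

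Finally, $h(p)=O(1)$, and so

$$\sum_pw(p)\,\mathbb E\,\hat r(p)^2\le O(1)+2\sum_T\sum_Q\frac{|\mathcal P_Q|}{\gamma_Tw(Q)}\sum_{p\in Q}w(p)\sum_{q\in\mathcal P_Q}\alpha(p,q)^2=\tilde O\Big(\sum_T\frac{Z_T}{\gamma_T}\Big).$$

For a class that is not small, $|\mathcal P_Q|/(\gamma_Tw(Q))\le Z_T/(\gamma_T\epsilon)$. Property 3 now follows from (6). $\square$

Figure 1 gives the mechanism. It uses a number of arithmetic operations polynomial in $n$ and $N^d$.

> **Algorithm Local**
>
> **Parameters:** $N$; $K=\lceil n^{1/(2a_d-1)}\rceil$; $\eta=\epsilon/V$.
>
> **Initialization:** Let $w_1$ be uniform on $X$.
>
> **For each round** $t=1,\dots,n$:
>
> Post an offer and compute $\hat r_t$ as in Lemma 3, with $w=w_t$.
>
> Let $w_{t+1}(p)$ be proportional to $w_t(p)\,e^{\eta\hat r_t(p)}$.

Fig. 1. The mechanism **Local**

**Theorem 4** *In every threshold market with $d$ prices, and for every sequence of $n\ge2$ valuations,*

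$$R_{\mathbf{Local}}\ge\mathcal F_N-\tilde O\big(n^{\frac34-\frac1{8a_d-4}}\,\log(2N)\big).$$

**Proof.** We have $|\eta\hat r_t|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for every $p^*\in X$,

$$\eta\sum_t\hat r_t(p^*)-\ln|X|\le\sum_t\ln\sum_pw_t(p)e^{\eta\hat r_t(p)}\le\sum_t\sum_pw_t(p)\big(\eta\hat r_t(p)+\eta^2\hat r_t(p)^2\big).$$

Divide by $\eta$, take expectations, and apply Lemma 3 in each round, conditionally on the past. For the best $p^*$ this gives

$$\mathcal F_N\le R_{\mathbf{Local}}+\tilde O(n\epsilon)+\frac V\epsilon\ln|X|.$$

By the choice of $K$, both $n\epsilon$ and $V/\epsilon$ are $\tilde O(K^{3a_d/2-1})$. The resulting exponent of $n$ is $\frac{3a_d-2}{4a_d-2}=\frac34-\frac1{8a_d-4}$. $\square$

**Corollary 5** *With $N=n$, the bound of Theorem 4 holds against $\mathcal F$ for sequential posted prices, and for every one-event market whose payoff is nonnegative at some offer.*

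**Proof.** It suffices to show that $\mathcal F\le\mathcal F_n+1$.

For sequential posted prices, round every price down to the grid, and approach the bidders in decreasing order of price. The seller then earns the largest rounded price that any bidder accepts, and so loses at most $1/n$ per round.

In the one-event market, we may restrict $\mathcal F$ to offers with nonnegative payoff. Round every price toward the side on which the event happens. No occurrence of the event is lost, and the payoff drops by at most $1/n$. Each new occurrence therefore pays at least $-1/n$. Again the loss is at most $1/n$ per round. $\square$

## 3 The lower bound: hiding at many scales

The gain over $3/4$ in Theorem 4 shrinks quickly with $d$. The next theorem shows that this is unavoidable. The notation of this section is independent of Section 2.

**Theorem 6** *Let $d\ge3$ and $b_d=2^{\lceil d/2\rceil}$. For all large $n$, every mechanism for sequential posted prices with $d$ bidders has expected regret*

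$$\tilde\Omega\big(n^{\frac34-\frac1{8b_d-4}}\big)$$

*against $\mathcal F$ when the valuation vectors are drawn i.i.d. from some distribution. The same holds in a one-event market with $d$ prices and a known nonnegative payoff function, which depends on $n$.*

An extra bidder with value zero, or an extra price that has no effect, does not help the seller. So assume that $d=2k+1$. Let $K$ be a large power of two, and put

$$K_j=K^{2^{k-j}}\quad(0\le j\le k),\qquad M=K_0,\qquad\text{so that}\qquad\prod_{i>j}K_i=K_j/K.\tag{7}$$

Write $[K_j]=\{0,\dots,K_j-1\}$ and $\Theta_j=[K_0]\times\dots\times[K_j]$.

There will be one main price and $k$ pairs of further prices. Pair $j$ has $K_j$ equally good settings, and departing from them costs at least a constant times $1/K_j$. One combination of settings is made slightly better than the rest. A departure in pair $j$ helps to find it only if the seller has also guessed the settings of all later pairs, or departs in one of those too. By (7), the difficulty of that guess offsets the lower cost of the departure.

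We first construct the perturbation abstractly. A *profile* consists of an integer $z\in\{0,\dots,M\}$ and, for $j=1,\dots,k$, a pair of integers $l_j\in\{0,\dots,K_j\}$ and $u_j\in\{-1,\dots,K_j-1\}$. We view this pair as an interval $[l_j,u_j]$, possibly empty. A *test* is a set of profiles defined by at most one threshold condition on each of these $d$ integers. It is *aligned at $j$*, with label $s_j\in[K_j]$, if its conditions on pair $j$ are $l_j\le s_j\le u_j$.

Let $\delta$ denote a unit mass. For $t\in[K_j]$, define two measures on pair $j$:

$$\pi(t)=\delta_{[0,t-1]}+\delta_{[t,t]}+\delta_{[t+1,K_j-1]},\qquad o=\delta_{[0,K_j-1]}.$$

Each gives mass exactly $1$ to the intervals containing any given label. For $\theta\in\Theta_j$, put

$$\Phi_j(\theta)=\delta_{\theta_0}\otimes(\pi(\theta_1)+o)\otimes\dots\otimes(\pi(\theta_j)+o).$$

Let $\bar\Phi$ be the average of $\Phi_k(\theta)$ over $\Theta_k$. It is a product measure of total mass $4^k$.

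**Lemma 7** *There are signed measures $\sigma(\theta)$ on profiles, for $\theta\in\Theta_k$, with the following properties.*

1. *The total variation of $\sigma(\theta)$ is $\tilde O(1)$, and $\sigma(\theta)\ge-\tilde O(M)\,\bar\Phi$.*
2. *$\sigma(\theta)$ gives mass zero to every set that is defined without reference to $z$.*
3. *If $0\le j\le k$ and the test $T$ is aligned at every $i>j$, then $\mathbb E_\theta\big[\sigma(\theta)(T)^2\big]=\tilde O\big(K/(MK_j)\big)$ for uniform $\theta$.*
4. *If $T$ is aligned at every pair, with labels $s_1,\dots,s_k$, and its remaining condition is $z\ge x$, then $\sigma(\theta)(T)=\mathbf 1[\theta=(x-1,s_1,\dots,s_k)]$.*

**Proof.** We first recall the sparse-grid projection. For a function on $\Theta_j$, let $A_{i,\ell}$ average coordinate $i$ over its dyadic block of relative size $2^{-\ell}$, where $0\le\ell\le\log_2K_i$. Put $D_{i,0}=A_{i,0}$ and $D_{i,\ell}=A_{i,\ell}-A_{i,\ell-1}$. The products $D_{0,\ell_0}\cdots D_{j,\ell_j}$ sum to the identity, and there are $\tilde O(1)$ of them. Let $P_j$ be the sum of those with $\ell_0+\dots+\ell_j\le\log_2M$. It has three properties.

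(a) $P_j$ fixes every function that does not depend on $\theta_0$. This holds because $K_1\cdots K_j\le M$.

(b) If $f$ is the indicator of a product of intervals, then $\mathbb E|f-P_jf|=\tilde O(1/M)$. Indeed, an interval $S$ splits at most two blocks of each size, so $\mathbb E|D_{i,\ell}\mathbf 1_S|\le4\cdot2^{-\ell}$. Multiply over the coordinates and sum over the omitted products.

(c) The matrix $|P_j|$ of absolute values has row and column sums $\tilde O(1)$, and entries $\tilde O(M/|\Theta_j|)$. Indeed, $P_j$ is a signed sum of $\tilde O(1)$ operators, each of which averages over blocks of relative size at least $1/M$.

We apply these matrices to measure-valued functions as well. For $j\ge1$, define

$$\Gamma_j(\theta)=\Phi_{j-1}(\theta_0,\dots,\theta_{j-1})\otimes(\pi(\theta_j)-o),\qquad\Psi_j=\Gamma_j-P_j\Gamma_j.$$

Every $\Gamma_j(\theta)$ vanishes on tests aligned at $j$, and hence so does every $\Psi_j(\theta)$. By (a), $\Psi_j(\theta)$ vanishes on sets defined without reference to $z$. For any test $T$, the function $\theta\mapsto\Gamma_j(\theta)(T)$ is a signed sum of $4^j$ indicators of products of intervals. So (b) gives

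$$\mathbb E_\theta|\Psi_j(\theta)(T)|=\tilde O(1/M).\tag{8}$$

We now define measures $\sigma_j(\theta)$ and nonnegative matrices $W_j$ indexed by $\Theta_j$. Let $I$ be the identity matrix. Start with $\sigma_0(\theta_0)=\delta_{\theta_0+1}-\delta_{\theta_0}$ and $W_0=I$, and put

$$\sigma_j(\theta)=\sigma_{j-1}(\theta_0,\dots,\theta_{j-1})\otimes\delta_{[\theta_j,\theta_j]}+\big((W_{j-1}\otimes I)\Psi_j\big)(\theta),\tag{9}$$

$$W_j=W_{j-1}\otimes A_{j,0}+(W_{j-1}\otimes I)\,|P_j|.$$

Let $\sigma=\sigma_k$. By (c) and induction, $W_j$ has row and column sums $\tilde O(1)$ and entries $\tilde O(M/|\Theta_j|)$. The bound on the total variation follows, and (9) gives property 2.

We claim that $\sigma_j\ge-W_j\Phi_j$. This holds for $j=0$. For the induction step, let $\nu=(W_{j-1}\Phi_{j-1})(\theta_0,\dots,\theta_{j-1})$. Since $-\Phi_j\le\Gamma_j\le\Phi_j$,

$$\sigma_j(\theta)\ge-\nu\otimes\delta_{[\theta_j,\theta_j]}+\nu\otimes(\pi(\theta_j)-o)-\big((W_{j-1}\otimes I)|P_j|\Phi_j\big)(\theta).$$

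The first two terms sum to at least $-\nu\otimes o$, which is at least $-((W_{j-1}\otimes A_{j,0})\Phi_j)(\theta)$. This proves the claim. The bound on the entries of $W_k$ now gives property 1.

For every test $T$ we have $\mathbb E|\sigma_0(\theta_0)(T)|\le1/M$. By (8), (9) and the bound on the column sums, $\mathbb E|\sigma_j(\theta)(T)|=\tilde O(1/M)$ for every $j$. If $T$ is aligned at every $i>j$, then the second summand of (9) contributes nothing at those stages. Therefore

$$\sigma(\theta)(T)=\sigma_j(\theta_0,\dots,\theta_j)(T')\prod_{i>j}\mathbf 1[\theta_i=s_i],$$

where $T'$ consists of the conditions on $z$ and the first $j$ pairs. Property 3 follows from (7) and the bound on the total variation. The case $j=0$ is property 4. $\square$

**Proof of Theorem 6.** We use values in $[0,d+1]$ and measures of constant total mass. Normalizing these changes only constants.

Number the bidders $b=0,\dots,2k$. Bidder $b$ has the grid of prices

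$$p_b(s)=b+1+\frac s{2K_{\lceil b/2\rceil}},$$

where $s\in\{0,\dots,M\}$ for $b=0$, and $s\in[K_{\lceil b/2\rceil}]$ otherwise. We also set $p_b(-1)=0$. Every value will be zero or a grid point. Rounding a positive price up to the grid thus preserves the feedback and cannot lower the revenue, so we assume that the seller does this whenever possible.

Call an offer *regular* if all its prices are grid points and, for sequential posted prices, the order is $2k,2k-1,\dots,0$. In a regular offer, let $x$, $s_j$ and $s'_j$ be the indices of the prices of bidders $0$, $2j$ and $2j-1$, and put

$$\xi_j=(s_j+s'_j-K_j+1)/K_j.$$

The *level* of a regular offer is the largest $j$ with $\xi_j\ne0$, or $0$ if there is none. All other offers have level $k$.

In each market we identify profiles with valuations, and construct a measure $\mu_0$ of constant mass with the following properties.

(i) $\mu_0\ge\lambda\bar\Phi$ for a constant $\lambda>0$.

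(ii) Under $\mu_0$, all offers of level $0$ earn the same amount $R^*$, and offers of level $j\ge1$ earn at most $R^*-1/(2K_j)$.

(iii) At any offer, every observation that some profile can produce has mass at least $1$ under $\mu_0-\lambda\bar\Phi$.

*The measure for sequential posted prices.* A profile gives bidders $0$, $2j$ and $2j-1$ the values $p_0(z)$, $p_{2j}(l_j-1)$ and $p_{2j-1}(K_j-2-u_j)$. At any offer, the profiles producing a given observation form a test. At a regular offer, both bidders of pair $j$ refuse exactly when $l_j\le s_j$ and $u_j\ge K_j-1-s'_j$. So the test "bidder $0$ buys" is aligned at $j$ whenever $\xi_j=0$.

Call a function of a regular offer *separable* if it is a sum of bounded functions of single price indices, each of which changes by $O(1/K_{\lceil b/2\rceil})$ per step of its index.

Under $\bar\Phi$, each grid value of bidder $b$ has mass $O(1/K_{\lceil b/2\rceil})$. One step in her price therefore changes the revenue from $\bar\Phi$ by $O(1/K_{\lceil b/2\rceil})$. When $\xi_j=0$, both bidders of pair $j$ refuse on exactly half the mass of their factor of $\bar\Phi$, whatever $s_j$ is. Since $\bar\Phi$ is a product measure, its revenue at level $0$ is a separable function $\psi(x,s_1,\dots,s_k)$. At any regular offer, its revenue is at most $\psi+C\sum_j|\xi_j|$, for a constant $C$. Take $\lambda=1/(2C)$.

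The measure $\mu_0$ consists of $\lambda\bar\Phi$ and the following four parts. Values that are not mentioned are zero.

1. Unit mass on the zero vector.
2. For every two bidders, unit mass on the vector in which both have their top grid values. At regular offers, the revenue from this part is separable.
3. For each pair $j$ and each $i=0,\dots,K_j-2$, mass $1/K_j$ on the values $p_{2j}(i)$ and $p_{2j-1}(K_j-2-i)$. At a regular offer, bidder $2j$ buys for $K_j-1-s_j$ values of $i$, and bidder $2j-1$ buys for $\min\{s_j,K_j-1-s'_j\}$ of them. The revenue is therefore a separable function minus $p_{2j-1}(s'_j)\max\{-\xi_j,0\}$.
4. For each bidder $b$, a measure in which only she has a positive value, and that value is at least $p_b(s)$ with mass $(A+\phi_b(s))/p_b(s)$.

In part 4, choose the functions $\phi_b$ so that $\sum_b\phi_b$, together with $\lambda\psi$ and the separable revenue of parts 2 and 3, adds up to $-\sum_j\xi_j$. This is possible because $\sum_j\xi_j$ is separable. For a large constant $A$, the masses prescribed in part 4 decrease in $s$ and are at least $1$, so they define a measure.

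Put $R^*=dA$. Since $p_{2j-1}(s'_j)\ge2$, a regular offer earns at most

$$R^*-\sum_j\big(\xi_j+2\max\{-\xi_j,0\}\big)+\tfrac12\sum_j|\xi_j|=R^*-\tfrac12\sum_j|\xi_j|,$$

with equality at level $0$. At grid prices, the regular order is optimal for every valuation, and any other order loses at least $1/2$ on part 2. If some price is zero or above its grid, that bidder's measure in part 4 pays nothing. The revenue is then at most $(d-1)A+O(1)$, where the constant does not depend on $A$. For large $A$, this proves (ii).

For (iii), suppose that some profile makes bidder $b$ buy. Then so does the vector in which she has her top value and the others have zero. If some profile produces no sale, then so does the zero vector.

*The measure for one event.* Let the event be that every price is at most the corresponding value. A profile now gives the values $p_0(z)$, $p_{2j}(u_j)$ and $p_{2j-1}(K_j-1-l_j)$. The event is again a test, aligned at $j$ whenever $\xi_j=0$.

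Let $\mu_0$ consist of $\bar\Phi$, unit masses on the zero vector and on the vector of top values, and one more unit of mass for each $b$. In this last part, value $b$ is uniform on its grid and the other values are at the top. This gives (i), with $\lambda=1$, and (iii).

At regular offers, the mass $F$ of the event lies between $1$ and a constant. It decreases by $\Theta(1/K_{\lceil b/2\rceil})$ per step in price $b$. On these offers, define the payoff to be

$$g=\Big(A-\sum_j|\xi_j|\Big)\Big/F.$$

For a large constant $A$, this function is at least $1$, nondecreasing and $O(1)$-Lipschitz. Extend it by multilinear interpolation, moving any coordinate outside the range of its grid to the nearest endpoint. Then multiply by $\prod_b\min\{1,p_b\}$. The result is still nondecreasing, which justifies rounding up, and a constant rescaling makes it an admissible payoff. Before rescaling, regular offers earn $A-\sum_j|\xi_j|$, and offers with a price that is zero or above its grid earn nothing. This gives (ii).

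*The regret.* In either market, property 1 of Lemma 7 lets us choose $\omega\le1/M$, with $\omega=\tilde\Omega(1/M)$, such that $\lambda\bar\Phi+\omega\sigma(\theta)\ge0$ for all $\theta$. Put

$$\mu_\theta=\mu_0+\omega\,\sigma(\theta).$$

By property 2, this has the same total mass as $\mu_0$. At a regular offer, the perturbation changes the masses of only two observations, by opposite amounts. One is "no sale". The other is the test "bidder $0$ buys", or the single event.

Let $p^\theta$ be the offer of level $0$ with $(x-1,s_1,\dots,s_k)=\theta$. By property 4, it earns at least $R^*+\omega$ under $\mu_\theta$, and all other offers of level $0$ earn $R^*$. The remaining offers earn at most $R^*-1/(2K_1)+\tilde O(\omega)$. This is less than $R^*$, because $K_1=\sqrt M$.

Fix a mechanism. Let $\mathbb P_0$ and $\mathbb P_\theta$ be the laws of its history when the valuations are drawn from the normalized $\mu_0$ and $\mu_\theta$. Let $n_j$ be its expected number of offers of level $j$ under $\mathbb P_0$. The expectation of $\mathcal F$ is at least the expected revenue of any fixed offer. So if $\sum_{j\ge1}n_j/K_j\ge n/M$, then (ii) gives regret $\Omega(n/M)$ under $\mu_0$.

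Otherwise, $\sum_{j\ge0}n_j/K_j\le2n/M$. Use the chain rule for relative entropy, and bound each round's contribution by the $\chi^2$ divergence. By (iii), the relevant denominators are bounded below. Property 3 of Lemma 7 then yields

$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\tilde O\Big(\frac{\omega^2K}M\sum_{j=0}^k\frac{n_j}{K_j}\Big)=\tilde O\Big(\frac{nK}{M^4}\Big).$$

Let $K$ be the least power of two with $M^4/K\ge n(\log n)^{C'}$, for a sufficiently large constant $C'$. The average divergence is then at most $1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Hence, on average over $\theta$, the expected number of rounds in which $p^\theta$ is posted under $\mathbb P_\theta$ is at most $n/|\Theta_k|+n/4\le n/2$. So for some $\theta$, the regret is $\Omega(n\omega)$.

In both cases the regret is $\tilde\Omega(n/M)$. Since $M^{4-2^{-k}}=\tilde O(n)$, its exponent is

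$$1-\frac1{4-2^{-k}}=\frac34-\frac1{16\cdot2^k-4},$$

and $16\cdot2^k=8b_d$. $\square$

## 4 Extensions and Conclusions

Let $\alpha_d$ be the infimum of the exponents $\alpha$ for which sequential posted prices with $d$ bidders admit regret $O(n^\alpha)$. For $d\ge3$, Corollary 5 and Theorem 6 give

$$\frac1{8\lfloor e\,d!\rfloor-4}\ \le\ \frac34-\alpha_d\ \le\ \frac1{8\cdot2^{\lceil d/2\rceil}-4}.$$

These inequalities hold whether $\alpha_d$ is defined with worst-case or with i.i.d. valuations.

The lower bound also applies to $d$ digital goods with ranked buyers. With the order fixed to the regular one, the hard instance is such a market, in which all buyers share one ranking. Fixing the order only restricts the seller, and the optimal offers remain available. After scaling by a power of two, all the prices involved are multiples of $1/N$ for some $N\le n$. So against the best offer on a grid of polynomial size, the optimal exponent for these markets obeys the same inequalities.

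We have not determined $\alpha_d$ exactly, and the two bounds differ by a factor of order $\log d$ in the exponent of the gap. The constants in Theorem 4 grow quickly with $d$, so the result concerns a fixed number of prices. Finally, buyers who maximize value minus price over several goods are not covered. Their thresholds apply to differences of prices, and Lemma 1 does not control a move across such a threshold.
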